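\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\lazy}{\mathbf{P}_{\mathrm{lazy}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\given}{\,|\,}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\title{Sharp Mixing Times of Multiple-try Metropolis Algorithms\\ for Model Selection Problems}
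\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Lee, Luo, Sang and Zhou (2022) showed that, on unimodal model spaces, the multiple-try Metropolis (MTM) algorithm with $N$ trials and locally balanced weights improves the Metropolis--Hastings mixing time bound by a factor of $N$. Their theorem needs $N$ to be so small that a list of trials rarely contains any good move. We remove this restriction and determine the optimal worst-case mixing time. Suppose that every state has at most $M$ neighbors, and that every state except the mode has between $1$ and $s$ neighbors that are at least $R$ times as probable, where $R\geq \max\{2M,M^{1+\eta}\}$ for a fixed $\eta>0$. With a new class of \textit{partially balanced weight functions}, MTM mixes in $O\big((1+M/N+\sqrt{Ms/R})\log(1/\pmin)/\log R\big)$ iterations, for every $N$. No weight that depends only on the probabilities and neighborhood sizes of the current and the trial state does better. With locally balanced weights, the first factor is at least of order $M/N+s$ in the worst case. Under the original hypotheses and for the original algorithm, we also improve the best known bound by a logarithmic factor, which makes it optimal.
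\end{abstract}

\section{Introduction}\label{sec:intro}

Posterior distributions in Bayesian model selection live on finite spaces that are too large to enumerate, and they are usually explored by Markov chains that make local moves. For variable selection~\cite{ywj}, community detection~\cite{zg} and structure learning~\cite{zc}, the random walk Metropolis--Hastings (MH) algorithm is known to mix rapidly under suitable assumptions. These results rest on a unimodality property: each model has at most $M$ neighbors, and each model other than the best one has a neighbor that is at least $R$ times as probable. If $R\geq 2M$, the mixing time of MH is $O(M\log(1/\pmin))$, where $\pmin$ is the smallest posterior probability~\cite{zs,zc}.

The multiple-try Metropolis (MTM) algorithm~\cite{llw} examines $N$ neighbors per iteration, possibly in parallel, and chooses among them with a weight function. Chang, Lee, Luo, Sang and Zhou~\cite{cllsz} built weights from the balancing functions of~\cite{zanella} and proved a mixing time bound that is smaller by a factor of $N$. Their theorem requires $N=o(M/s_0)$, where $s_0$ is the largest number of markedly better neighbors that any state has. It also requires $N$ to be small relative to the gap between the weights of the best moves and those of ordinary moves. Neither requirement follows from unimodality. One poor model, most of whose neighbors improve on it, makes the first requirement fail for every $N$.

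Later work has not removed these conditions, to our knowledge. Locally balanced MTM on continuous spaces is studied in~\cite{gmz,cpw}. It is shown in~\cite{pz,cpw} that $N$ trials increase the spectral gap by at most a factor of $N$. The closest positive result is due to Chang and Zhou~\cite{cz}, who extend the thresholded proposals of~\cite{zyvrr}. They obtain a dimension-free relaxation time when $R>M^2$, and save a further logarithmic factor in the mixing time by a drift condition. Their sampler evaluates the entire neighborhood at each step, and their drift analysis does not cover MTM or random walk MH.

This paper makes four contributions.
\begin{enumerate}[1)]
\item We introduce partially balanced weight functions, which fit into the unmodified MTM algorithm. With them we prove a mixing time bound for every $N$ under unimodality alone (Theorem~\ref{thm:main}). The gain is linear in $N$ up to $\min\{M,\sqrt{MR/s}\}$, where $s$ bounds the number of neighbors that are at least $R$ times as probable.
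\item We improve the bound of~\cite{cllsz}, under its own hypotheses, by a factor of $\log(R/M)$ beyond its best known form (Theorem~\ref{thm:lb}). The proof replaces canonical paths by a change of measure.
\item We show that the gain is linear for all $N\leq M$ if the selection rule may depend on the whole list of trials (Theorem~\ref{thm:list}).
\item We prove lower bounds on the mixing time that match all three upper bounds when $R\geq M^{1+\eta}$ (Theorem~\ref{thm:lower}). They also show that no locally balanced weight can guarantee a gain of larger order than $M/s$.
\end{enumerate}

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}\label{subsec:note}

Let $\pi$ be a positive probability distribution on a finite set $\cX$ with at least two elements, and let $\pmin=\min_x\pi(x)$. Let $\cN$ be a symmetric neighborhood relation with $x\notin\cN(x)$. We write $d(x)=|\cN(x)|$, and $\bK(x,y)=\ind\{y\in\cN(x)\}/d(x)$ for the random walk proposal.

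Fix integers $1\leq s\leq M$ and a real number $R\geq 2M$. The elements of
\[
\cG(x)=\{y\in\cN(x):\pi(y)\geq R\,\pi(x)\}
\]
are called the \textit{ascents} from $x$. The target $(\cX,\cN,\pi)$ belongs to the class $\cU(M,R,s)$ if $d(x)\leq M$ for all $x$, and there is a state $x^*$ such that
\begin{equation}\label{eq:class}
1\leq|\cG(x)|\leq s\qquad\text{for all }x\neq x^*.
\end{equation}
Then $x^*$ is the unique maximizer of $\pi$, and $\cG(x^*)=\emptyset$. Taking $s=M$ leaves the number of ascents unrestricted.

For a transition matrix $\bP$, let $\lazy=(\bP+\mathbf{I})/2$. As in~\cite{cllsz}, the mixing time is
$\tmix(\epsilon)=\max_x\min\{t:\TV{\lazy^t(x,\cdot)-\pi}\leq\epsilon\}$.
We always take $\epsilon\in(0,1/2]$, and we put
\[
L(\epsilon)=\frac{\log(1/\pmin)}{\log(R/M)}+\log\frac1\epsilon .
\]

\subsection{Multiple-try Metropolis algorithm}\label{subsec:MTM}

We describe MTM in enough generality for the lower bounds. Given the current state $x$ and a list $y_1,\dots,y_N$, a \textit{selection rule} assigns a probability $\sigma_x(y_j;y_{-j})>0$ to each index $j$. These probabilities sum to one and do not depend on the order of $y_{-j}=(y_l)_{l\neq j}$. One iteration from $x$ runs as follows.
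\begin{enumerate}[{Step} 1.]
\item Draw $y_1,\dots,y_N$ independently from $\bK(x,\cdot)$.
\item Choose $j$ with probability $\sigma=\sigma_x(y_j;y_{-j})$, and put $y=y_j$.
\item Draw $z_1,\dots,z_{N-1}$ independently from $\bK(y,\cdot)$, and put $\sigma'=\sigma_y(x;z_1,\dots,z_{N-1})$.
\item Move to $y$ with probability $\min\{1,\pi(y)\bK(y,x)\sigma'/(\pi(x)\bK(x,y)\sigma)\}$. Otherwise stay at $x$.
\end{enumerate}
Since the trials are exchangeable, the transition probability to $y\in\cN(x)$ is
\begin{equation}\label{eq:kernel}
\bP(x,y)=N\,\bbE\min\left\{\frac{\sigma_x(y;Y)}{d(x)},\ \frac{\pi(y)}{\pi(x)}\,\frac{\sigma_y(x;Z)}{d(y)}\right\},
\end{equation}
where $Y$ and $Z$ are independent lists of $N-1$ independent draws from $\bK(x,\cdot)$ and $\bK(y,\cdot)$. Thus $\pi(x)\bP(x,y)$ is symmetric, and $\bP$ is reversible. For $N=1$ we recover random walk MH.

A positive weight function $w$ defines the rule $\sigma_x(y_j;y_{-j})=w(y_j\given x)/\sum_l w(y_l\given x)$. For arbitrary $w$, this gives the algorithm of~\cite{pbf}. The original algorithm of~\cite{llw}, which is the one analyzed in~\cite{cllsz}, uses
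\begin{equation}\label{eq:llw}
w(y\given x)=\pi(y)\bK(y,x)\lambda(x,y),\qquad\lambda\text{ positive and symmetric}.
\end{equation}
In this case the ratio in Step 4 reduces to $\sum_l w(y_l\given x)/\{w(x\given y)+\sum_l w(z_l\given y)\}$. An example is the \textit{locally balanced} weight
\begin{equation}\label{eq:lb}
w(y\given x)=h\left(\frac{\pi(y)\bK(y,x)}{\pi(x)\bK(x,y)}\right),
\end{equation}
where $h>0$ is a balancing function, that is, $h(u)=u\,h(1/u)$.

\subsection{Analysis of mixing time via a change of measure}\label{subsec:mixing}

We first recall the result to be improved. Let $p\to\infty$ be a complexity parameter, and let $t_1<t_2$ and $0\leq t_3\leq t_4<t_2$ be constants. Let $s_0$ be the maximum over $x$ of the number of $y\in\cN(x)$ with $\pi(y)>p^{t_1}\pi(x)$. Theorem 1 of~\cite{cllsz} concerns the weight~\eqref{eq:lb} with non-decreasing $h$, and assumes that
\begin{enumerate}[(i)]
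\item every $x\neq x^*$ has a neighbor $y$ with $\pi(y)\geq p^{t_2}\pi(x)$;
\item $p^{t_3}\leq d(x)\leq p^{t_4}$ for all $x$;
\item $N=o\big(\min\{h(p^{t_2+t_3-t_4})/h(p^{t_1+t_4-t_3}),\ p^{t_3}/s_0\}\big)$.
\end{enumerate}
It concludes that $\tmix(\epsilon)=O(N^{-1}p^{t_4}\,\ell\log(1/\pmin))$, where $\ell$ is the length of the longest canonical path. As remarked there, \cite[Lemma 3]{zs} removes $\ell$, which leaves
\begin{equation}\label{eq:old}
\tmix(\epsilon)=O\big(N^{-1}p^{t_4}\log(1/\pmin)\big).
\end{equation}
For large $p$, conditions (i) and (ii) place the target in $\cU(\lfloor p^{t_4}\rfloor,p^{t_2},s)$ for some $s\leq s_0$.

The path argument bounds the spectral gap through one chosen ascent per state. The following proposition needs only the total probability of an ascent, and gives a smaller bound than the usual spectral gap estimate.

\begin{proposition}\label{prop:tool}
Let the target belong to $\cU(M,R,M)$, and let $\bP$ be reversible with respect to $\pi$. If $\bP(x,\cG(x))\geq\gamma>0$ for all $x\neq x^*$, then $\tmix(\epsilon)\leq 200\,\gamma^{-1}L(\epsilon)$.
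\end{proposition}

The proof is in Appendix~\ref{app:tool}. Nothing further is assumed about the other moves, which may be far more frequent than ascents and may lower $\pi$ on average. We therefore count ascents instead of seeking a drift function. We mark some ascents so that marks occur at rate exactly $\gamma$ until $x^*$ is reached. In stationarity, the exponential moments of the number of marks are no larger than those of a process with rate $\gamma M/R$. Starting from $x$ multiplies stationary path probabilities by at most $1/\pi(x)$. A long excursion away from $x^*$ costs a factor of about $M/R$ per mark, so it can contain only about $\log(1/\pi(x))/\log(R/M)$ marks.

\section{Main result}\label{sec:main}

\subsection{A mixing time bound with partially balanced weight functions}\label{subsec:weight}

The new weights are indexed by an exponent $\beta$. They treat large probability ratios through a threshold, an idea we take from~\cite{zyvrr,cz}.

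\begin{proposition}[Partially balanced weight functions]\label{prop:weight}
For $\beta\in[0,1]$ and $y\in\cN(x)$, define
\begin{equation}\label{eq:weight}
w_\beta(y\given x)=d(x)\,\frac{\min\{\pi(x),\pi(y)\}^{\beta}}{\pi(x)}\,b(x,y),\qquad
b(x,y)=\begin{cases}1&\text{if }y\in\cG(x)\text{ or }x\in\cG(y),\\ R^{-\beta}&\text{otherwise.}\end{cases}
\end{equation}
Then $w_\beta$ has the form~\eqref{eq:llw}, and the resulting algorithm does not depend on the normalizing constant of $\pi$.
\end{proposition}

If $\beta=1$ and $d$ is constant, then $w_\beta$ is locally balanced. To see why $\beta<1$ helps, suppose that $x$ has a single ascent $y$, and that $y$ has $s$ ascents. Under local balance, ascents of equal steepness from $x$ and from $y$ have equal weights. Once $N$ exceeds $M/s$, the ascents from $y$ dominate the denominator of the acceptance ratio, and further trials no longer help. Under~\eqref{eq:weight}, all weights at $x$ carry the factor $\pi(x)^{\beta-1}$, so the weights at $y$ are discounted by at least $R^{1-\beta}$. The price is that ascents may be preferred to other moves by a factor of only $R^\beta$. We choose $\beta$ to equalize the two effects.

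\begin{theorem}\label{thm:main}
Let the target belong to $\cU(M,R,s)$, and define $\beta\in[1/2,1)$ by $R^\beta=\sqrt{MR/s}$. For every $N\geq1$, MTM with the weight $w_\beta$ satisfies
\begin{equation}\label{eq:main}
\tmix(\epsilon)\leq400\left(1+\frac MN+\sqrt{\frac{Ms}{R}}\right)\left(\frac{\log(1/\pmin)}{\log(R/M)}+\log\frac1\epsilon\right).
\end{equation}
\end{theorem}

\begin{remark}
The choice $s=M$, $\beta=1/2$ is always allowed, and gives a gain of order $N$ for all $N\leq\min\{M,\sqrt R\}$. If $R\geq M^2$, the bound is $O((1+M/N)L(\epsilon))$. It then covers the whole range from random walk MH to the dimension-free rate that~\cite{cz} obtains with a fully informed proposal.
\end{remark}

\noindent\textit{Sketch of the proof.} The details are in Appendix~\ref{app:main}. Jensen's inequality bounds $\bP(x,y)$ from below in terms of the mean weights at $x$ and $y$. This avoids conditioning on the absence of competing good trials, which is what leads to the restriction $N=o(p^{t_3}/s_0)$ in~\cite{cllsz}. The ascents from $x$ compete with one another, so each of them may be unlikely. That loss cancels when we sum over $\cG(x)$, and Proposition~\ref{prop:tool} needs only the sum.

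\medskip
Theorem~\ref{thm:main} keeps condition (i) and the upper bound in (ii). It dispenses with the lower bound in (ii), the constant $t_1$, and all of (iii). Its range of linear gain contains the range allowed by (iii), because $M/s_0\leq M/s\leq\min\{M,\sqrt{MR/s}\}$.

\subsection{Mixing time bounds with other selection rules}\label{subsec:other}

Proposition~\ref{prop:tool} also improves the result of~\cite{cllsz} with no change to the weights.

\begin{theorem}\label{thm:lb}
Let the target belong to $\cU(M,R,M)$, and let $m=\min_x d(x)$. Fix $r_0\in(0,R)$, and put $\cS(x)=\{y\in\cN(x):\pi(y)>r_0\pi(x)\}$ and $s_0=\max_x|\cS(x)|$. Consider the weight~\eqref{eq:lb} with non-decreasing $h$. If
\[
N\leq\min\left\{\frac{h(Rm/M)}{h(r_0M/m)},\ \frac{m}{4s_0}\right\},
\]
then $\tmix(\epsilon)\leq800\,(M/N)\,L(\epsilon)$. In particular, under conditions {\rm(i)--(iii)} and for fixed $\epsilon$,
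\begin{equation}\label{eq:new}
\tmix(\epsilon)=O\left(\frac{p^{t_4}}{N}\cdot\frac{\log(1/\pmin)}{\log p}\right).
\end{equation}
\end{theorem}

The bound~\eqref{eq:new} is smaller than~\eqref{eq:old} by a factor of $\log p$.

The term $\sqrt{Ms/R}$ in~\eqref{eq:main} arises because the weight of a trial cannot react to the number of ascents in the list. We can remove it with a defensive mixture, in the spirit of~\cite{hesterberg}. Let $k$ be the number of indices $l$ with $y_l\in\cG(x)$, and put
\begin{equation}\label{eq:list}
\sigma_x(y_j;y_{-j})=\frac1{2N}+\frac{\ind\{y_j\in\cG(x)\}}{2k}\quad\text{if }k\geq1,\qquad
\sigma_x(y_j;y_{-j})=\frac1N\quad\text{if }k=0.
\end{equation}
This rule uses the same $2N-1$ posterior evaluations per iteration.

\begin{theorem}\label{thm:list}
Let the target belong to $\cU(M,R,M)$. For every $N\geq1$, MTM with the rule~\eqref{eq:list} satisfies $\tmix(\epsilon)\leq600\,(1+M/N)\,L(\epsilon)$.
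\end{theorem}

Theorems~\ref{thm:lb} and~\ref{thm:list} are proved in Appendix~\ref{app:other}. The case $N=1$ shows that random walk MH mixes in $O(ML(\epsilon))$ steps. For fixed $\epsilon$, this improves the bound of~\cite{zs,zc}, recalled in~\cite[Theorem 1]{cz}, by a factor of $\log(R/M)$.

\subsection{Matching lower bounds}\label{subsec:lower}

Let $\tilde\pi\propto\pi$ be the unnormalized posterior supplied to the sampler, which we regard as part of the target. We call a weight \textit{pointwise} if
\[
w(y\given x)=F\big(\tilde\pi(x),\tilde\pi(y),d(x),d(y)\big)
\]
for some positive function $F$, which may depend on $M,R,s$ and $N$. The form~\eqref{eq:llw} is not required. Examples are $\tilde\pi(y)$, $\tilde\pi(y)/\bK(x,y)$, all locally balanced weights, all thresholded probability ratios, and $w_\beta$.

\begin{theorem}\label{thm:lower}
Let $M\geq3$, $R\geq2M$ and $1\leq s\leq M-1$, and let $N,D$ be positive integers. Consider one of the following cases.
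\begin{enumerate}[(a)]
\item The sampler is MTM with a pointwise weight, and $T=1+M/N+\sqrt{Ms/R}$.
\item The sampler is MTM with the weight~\eqref{eq:lb} for any balancing function $h$, and $T=M/N+s$.
\item The sampler is any $\pi$-stationary Markov chain that, from $x$, stays put or moves to one of $N$ trials, each with marginal law $\bK(x,\cdot)$, and $T=1+M/N$.
\end{enumerate}
Then there is a target in $\cU(M,R,s)$, with $d(x)\in\{M-1,M\}$ for all $x$ and $3D\leq\log(1/\pmin)/\log R\leq6D$, such that
\[
\tmix(1/4)\geq\frac{T}{108}\cdot\frac{\log(1/\pmin)}{\log R}.
\]
\end{theorem}

\noindent\textit{Sketch of the proof.} At each value of $\tilde\pi$, a pointwise weight prefers an ascent to a descent by some factor. If this factor is small, we place there a state whose single ascent is hidden among $M-1$ descents. If it is large, we place there a state with $s$ ascents, into which moves from below are usually rejected. Appendix~\ref{app:lower} puts $D$ such bottlenecks in series. The term $M/N$ comes from the same limit on $N$ trials that underlies the spectral gap comparisons of~\cite{pz,cpw}.

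\medskip
Define the \textit{worst-case rate} of a sampler as the supremum of $\tmix(1/4)\log R/\log(1/\pmin)$ over $\cU(M,R,s)$.

\begin{corollary}\label{cor:minimax}
Fix $\eta>0$, and let $M\geq3$, $R\geq\max\{2M,M^{1+\eta}\}$, $1\leq s\leq M$ and $N\geq1$. Up to factors depending only on $\eta$, the smallest worst-case rate is
\[
1+\frac MN+\sqrt{\frac{Ms}R}\quad\text{over pointwise weights},\qquad
1+\frac MN\quad\text{over all selection rules}.
\]
The worst-case rate of every locally balanced weight is at least a universal constant times $M/N+s$.
\end{corollary}

Taking $N=1$ shows that the worst-case rate of MH has order $M$. The factor $N$ is therefore a ratio of actual worst-case mixing times, and not merely a ratio of upper bounds.

\begin{remark}
The target constructed for case (c) has $s_0=1$ for any $t_1\in[0,t_2)$. With $M=\lfloor p^{t_4}\rfloor$ and $R=p^{t_2}$, it satisfies (i) and (ii) whenever $t_3<t_4$ and $p$ is large. Hence the order of~\eqref{eq:new} cannot be improved under (i)--(iii).
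\end{remark}

\subsection{Choice of the number of trials}\label{subsec:choice}

The first factor in~\eqref{eq:main} has order $M/\min\{N,N^*\}$, where
\[
N^*=\min\big\{M,\sqrt{MR/s}\big\}.
\]
In the setting of Corollary~\ref{cor:minimax}, the worst-case gain is thus linear up to $N^*$, and no pointwise weight improves its order beyond $N^*$. For locally balanced weights, the gain stops no later than $M/s$. The contrast is largest when $s=M$ and $R\geq M^2$. Partially balanced weights then gain a factor of order $M$ with $N=M$, while locally balanced weights gain at most a constant factor for any $N$.

The weights do not require the exact steepness of the posterior. If a target belongs to $\cU(M,R,M)$, then it belongs to $\cU(M,R',M)$ for all $R'\in[2M,R]$. A lower bound on $R$, together with $\beta=1/2$, is therefore enough. A wrong value of $R$ does not affect the stationary distribution.

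\section{An application and discussion}\label{sec:discussion}

\textbf{Bayesian variable selection.} Consider the model of~\cite{ywj,cllsz} with $n$ observations and $p$ covariates. On models $x$ of size $|x|\leq s_{\max}$, the posterior is
\[
\pi(x)\propto p^{-a|x|}(1+g)^{-|x|/2}\,\mathrm{SSR}(x)^{-n/2},
\]
where any two values of $\mathrm{SSR}$ differ by a factor of at most $1+g$. Let $a$ be fixed, let $g$ be at most polynomial in $p$, and let $1\leq s_{\max}\leq\min\{n,p^{1-\eta}\}$ for a fixed $\eta>0$. For the add-delete-swap neighborhood we may take $M=p(s_{\max}+1)$.

Suppose that condition (i) holds with $t_2=2$, which~\cite{ywj} establishes with high probability under the statistical assumptions made there. Then $\log(1/\pmin)=O(n\log p)$, and $\log(R/M)$ has order $\log p$. Theorem~\ref{thm:main} with $s=M$ gives
\[
\tmix(1/4)=O\left(\frac{p\,s_{\max}\,n}{N}\right)\qquad\text{for all }N\leq p.
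\]
No bound on the number of improving moves is needed. This matters because that number can be large when many covariates are correlated with an omitted true one.

\medskip
\noindent\textbf{Discussion and future work.} Our optimality statements concern the worst case over a class of targets, and a particular posterior may mix faster. We have not compared the new weights with locally balanced ones numerically. When $R/M$ grows more slowly than every power of $M$, a regime excluded by (i) and (ii), our upper and lower bounds differ by the factor $\log R/\log(R/M)$. We do not know which of them is sharp there. It would also be useful to learn the threshold during the run, and to treat posteriors with several important modes.

\newpage
\begin{center}\LARGE\textbf{Appendices}\end{center}
\appendix

Appendix~\ref{app:upper} proves the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds.

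\section{A change of measure for proving the mixing time bounds}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:tool}}\label{app:tool}

Put $\rho=M/R\leq1/2$. A state $y$ is an ascent from at most $M$ states, each of mass at most $\pi(y)/R$. Hence
\begin{equation}\label{eq:inflow}
\sum_{x:\,y\in\cG(x)}\pi(x)\leq\rho\,\pi(y).
\end{equation}
Summing over $y$ and using~\eqref{eq:class} gives
\begin{equation}\label{eq:mode}
\pi(x^*)\geq1-\rho\geq1/2.
\end{equation}
Let $\tau=\min\{t\geq0:X_t=x^*\}$ and $\alpha=1/\max\{2,\log(1/\rho)\}$. The next lemma interpolates between two exponential moments, as in Chernoff's bound for testing two hypotheses~\cite{chernoff}.

\begin{lemma}\label{lem:hit}
Let $(X_t)$ have transition matrix $\bP$, where $\pi\bP=\pi$ and $\bP(x,\cG(x))\geq\gamma>0$ for all $x\neq x^*$. Then, for all $x$ and $t$,
\[
\bbP_x(\tau>t)\leq\pi(x)^{-\alpha}e^{-\gamma t/24}.
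\]
\end{lemma}

\begin{proof}
Define $\bQ(x^*,\cdot)=0$ and
\[
\bQ(x,y)=\gamma\,\frac{\bP(x,y)\ind\{y\in\cG(x)\}}{\bP(x,\cG(x))}\qquad\text{for }x\neq x^*.
\]
Then $0\leq\bQ\leq\bP$ entrywise, and every row of $\bQ$ other than row $x^*$ sums to $\gamma$. In particular $\bQ(x,y)\leq\gamma$, so~\eqref{eq:inflow} gives $\pi\bQ\leq\rho\gamma\,\pi$ entrywise.

Given the trajectory, mark each transition $x\to y$ independently with probability $\bQ(x,y)/\bP(x,y)$. Let $J_t$ be the number of marks in the first $t$ steps. For $\theta>0$, the matrix $\bP_\theta=\bP+(\theta-1)\bQ$ is nonnegative, and
\begin{equation}\label{eq:tilt}
\bbE_{x_0}\big[\theta^{J_t}\ind\{X_1=x_1,\dots,X_t=x_t\}\big]=\prod_{i=1}^t\bP_\theta(x_{i-1},x_i).
\end{equation}
For $\theta\geq1$ we have $\pi\bP_\theta\leq\{1+(\theta-1)\rho\gamma\}\pi$. Iterating this inequality yields
\begin{equation}\label{eq:upmoment}
\pi(x)\,\bbE_x[\theta^{J_t}]\leq\sum_y(\pi\bP_\theta^t)(y)\leq e^{(\theta-1)\rho\gamma t}.
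\end{equation}
For $0<\phi\leq1$, every row of $\bP_\phi$ other than row $x^*$ sums to $1-(1-\phi)\gamma$. Summing~\eqref{eq:tilt} over the paths that avoid $x^*$ yields
\begin{equation}\label{eq:downmoment}
\bbE_x\big[\phi^{J_t}\ind\{\tau>t\}\big]\leq e^{-(1-\phi)\gamma t}.
\end{equation}
Take $\theta=\rho^{\alpha-1}$ and $\phi=\rho^\alpha$, so that $\theta^\alpha\phi^{1-\alpha}=1$. By H\"older's inequality, \eqref{eq:upmoment} and~\eqref{eq:downmoment},
\[
\bbP_x(\tau>t)\leq\big(\bbE_x[\theta^{J_t}]\big)^\alpha\big(\bbE_x[\phi^{J_t}\ind\{\tau>t\}]\big)^{1-\alpha}\leq\pi(x)^{-\alpha}e^{-c\gamma t},
\]
where
\[
c=(1-\alpha)(1-\phi)-\alpha(\theta-1)\rho=1-\alpha+\alpha\rho-\rho^\alpha.
\]
If $\alpha=1/2$, then $c=(1-\sqrt\rho)^2/2\geq(1-2^{-1/2})^2/2>1/24$. Otherwise $\alpha<1/2$ and $\rho^\alpha=1/e$, so $c\geq1/2-1/e>1/24$.
\end{proof}

We now prove the proposition. Apply Lemma~\ref{lem:hit} to $\lazy$, with $\gamma/2$ in place of $\gamma$. Writing $\kappa=\gamma/48$, we obtain $\bbP_x(\tau>t)\leq\pi(x)^{-\alpha}e^{-\kappa t}$ for the lazy chain.

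Delete the row and the column of $x^*$ from $\lazy$. The row sums of the $t$-th power of the remaining matrix are the numbers $\bbP_x(\tau>t)$, so its spectral radius is at most $e^{-\kappa}$. By reversibility, conjugation by $\mathrm{diag}(\sqrt\pi)$ makes $\lazy$ symmetric. Cauchy's interlacing theorem then shows that the second largest eigenvalue of $\lazy$ is at most $e^{-\kappa}$. All eigenvalues of $\lazy$ are nonnegative. The standard spectral bound~\cite[Proposition 3]{ds} and~\eqref{eq:mode} therefore give
\[
\TV{\lazy^u(x^*,\cdot)-\pi}\leq\frac12\sqrt{\frac{1-\pi(x^*)}{\pi(x^*)}}\;e^{-\kappa u}\leq\frac12e^{-\kappa u}\qquad\text{for all }u\geq0.
\]
By the strong Markov property at $\tau$,
\[
\TV{\lazy^{t+u}(x,\cdot)-\pi}\leq\pi(x)^{-\alpha}e^{-\kappa t}+\tfrac12e^{-\kappa u}.
\]
The right side is at most $\epsilon$ for $t=\lceil\kappa^{-1}\{\alpha\log(1/\pmin)+\log(2/\epsilon)\}\rceil$ and $u=\lceil\kappa^{-1}\log(1/\epsilon)\rceil$. Since $\epsilon\leq1/2$, $\kappa^{-1}\geq48$ and $\alpha\leq1/\log(R/M)$, we have
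\[
t+u\leq\kappa^{-1}\{\alpha\log(1/\pmin)+4\log(1/\epsilon)\}\leq192\,\gamma^{-1}L(\epsilon).
\]
This proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:weight}}

The function
\[
\lambda(x,y)=\frac{d(x)d(y)}{\pi(x)\pi(y)}\,\min\{\pi(x),\pi(y)\}^\beta\,b(x,y)
\]
is positive and symmetric, and $\pi(y)\bK(y,x)\lambda(x,y)=w_\beta(y\given x)$. Replacing $\pi$ by $C\pi$ multiplies every weight by $C^{\beta-1}$. This changes neither the selection probabilities nor the acceptance probability.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For any weight of the form~\eqref{eq:llw}, we have $\pi(x)w(y\given x)/d(x)=\pi(y)w(x\given y)/d(y)$. Put $W_x=\sum_{l=1}^{N-1}w(Y_l\given x)$ and $W_y=\sum_{l=1}^{N-1}w(Z_l\given y)$. Then~\eqref{eq:kernel} becomes
\begin{equation}\label{eq:max}
\bP(x,y)=\frac{N\,w(y\given x)}{d(x)}\;\bbE\left[\frac1{\max\{w(y\given x)+W_x,\ w(x\given y)+W_y\}}\right].
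\end{equation}
Let $\bar w(v)=d(v)^{-1}\sum_{z\in\cN(v)}w(z\given v)$ be the mean weight at $v$. The maximum in~\eqref{eq:max} is at most $\max\{w(y\given x),w(x\given y)\}+W_x+W_y$, and $\bbE W_v\leq N\bar w(v)$ for $v=x,y$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\bP(x,y)\geq\frac{w(y\given x)/d(x)}{N^{-1}\max\{w(y\given x),w(x\given y)\}+\bar w(x)+\bar w(y)}.
\end{equation}

Now take $w=w_\beta$. Since $1\leq M/s<R$, the exponent in the theorem lies in $[1/2,1)$. For $z\in\cN(v)$,
\[
\frac{w(z\given v)}{d(v)}=\pi(v)^{\beta-1}\min\left\{1,\frac{\pi(z)}{\pi(v)}\right\}^{\beta}b(v,z).
\]
This equals $\pi(v)^{\beta-1}$ if $z\in\cG(v)$. Otherwise it is at most $R^{-\beta}\pi(v)^{\beta-1}$, because either $\pi(z)/\pi(v)\leq1/R$ or $b(v,z)=R^{-\beta}$. Hence, for every state $v$,
\begin{equation}\label{eq:meanweight}
\bar w(v)\leq\pi(v)^{\beta-1}\big(|\cG(v)|+MR^{-\beta}\big).
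\end{equation}

Fix $x\neq x^*$ and $y\in\cG(x)$, and write $k=|\cG(x)|\geq1$ and $\omega=\pi(x)^{\beta-1}$. Then
\[
w(y\given x)=d(x)\,\omega\leq M\omega,\qquad w(x\given y)=d(y)\,\omega\,\frac{\pi(x)}{\pi(y)}\leq M\omega.
\]
Since $\beta\leq1$, we also have $\pi(y)^{\beta-1}\leq R^{\beta-1}\omega$. By~\eqref{eq:meanweight} and $|\cG(y)|\leq s$,
\[
\bar w(x)\leq\omega\big(k+MR^{-\beta}\big),\qquad\bar w(y)\leq\omega\big(sR^{\beta-1}+M/R\big).
\]
Our choice of $\beta$ makes $MR^{-\beta}=sR^{\beta-1}=\sqrt{Ms/R}$. Substituting into~\eqref{eq:jensen}, we get
\[
\bP(x,y)\geq\frac1{k+A},\qquad A=\frac MN+2\sqrt{\frac{Ms}R}+\frac MR.
\]
Summing over the $k$ ascents gives
\[
\bP(x,\cG(x))\geq\frac k{k+A}\geq\frac1{1+A}\geq\frac12\left(1+\frac MN+\sqrt{\frac{Ms}R}\right)^{-1}.
\]
Proposition~\ref{prop:tool} now yields~\eqref{eq:main}.\qed

\subsection{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:list}}\label{app:other}

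\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The following transition estimate is a non-asymptotic form of the one in~\cite[Appendix A.3]{cllsz}. The improvement comes from Proposition~\ref{prop:tool}.

Fix $x\neq x^*$ and $y\in\cG(x)$, and let $r=\pi(y)d(x)/(\pi(x)d(y))$, so that $r\geq Rm/M>1$. Since $h$ is non-decreasing,
\[
w(y\given x)=h(r)\geq h(Rm/M),\qquad w(x\given y)=h(1/r)\leq w(y\given x).
\]
For any state $v$ and any $z\in\cN(v)\setminus\cS(v)$, the condition on $N$ gives
\[
w(z\given v)\leq h(r_0M/m)\leq w(y\given x)/N.
\]
With probability at least $1-2Ns_0/m\geq1/2$, no $Y_l$ lies in $\cS(x)$ and no $Z_l$ lies in $\cS(y)$. On this event, the maximum in~\eqref{eq:max} is at most $2w(y\given x)$. Hence $\bP(x,y)\geq N/(4M)$, and Proposition~\ref{prop:tool} gives the first claim.

Under (i)--(iii), take $R=p^{t_2}$, $r_0=p^{t_1}$ and $M=\lfloor p^{t_4}\rfloor$. Then $m\geq p^{t_3}$ and $m/M\geq p^{t_3-t_4}$. For large $p$ we have $R\geq2M$, and the condition on $N$ follows from (iii) and the monotonicity of $h$. Finally, $\log(R/M)\geq(t_2-t_4)\log p$ and $\log(1/\pmin)\geq t_2\log p$. Thus $L(\epsilon)=O(\log(1/\pmin)/\log p)$, which proves~\eqref{eq:new}.
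\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Fix $x\neq x^*$ and $y\in\cG(x)$. Let $B$ be the number of entries of $Y$ in $\cG(x)$, so that $\bbE B=(N-1)|\cG(x)|/d(x)$. By~\eqref{eq:list},
\[
\sigma_x(y;Y)\geq\frac1{2(1+B)},\qquad\sigma_y(x;Z)\geq\frac1{2N}.
\]
Using~\eqref{eq:kernel}, $R\geq2M$ and Jensen's inequality, we obtain
\[
\bP(x,y)\geq\bbE\min\left\{\frac N{2d(x)(1+B)},\,1\right\}\geq\bbE\left[\frac1{1+2d(x)(1+B)/N}\right]\geq\frac1{1+2M/N+2|\cG(x)|}.
\]
Summing over $y\in\cG(x)$ gives $\bP(x,\cG(x))\geq1/(3+2M/N)$. Proposition~\ref{prop:tool} completes the proof.
\end{proof}

\section{Lower bounds on the mixing time}\label{app:lower}

\subsection{Construction of the target}\label{app:construct}

We build a graph in which each vertex has a level $k\geq0$, and we set $\tilde\pi=R^{-k}$ on level $k$. The graph has $D$ blocks. Each block is declared \textit{narrow} or \textit{wide}, in a way specified later.
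\begin{enumerate}[1)]
\item Start with a path $v_0,v_1,\dots,v_{3D}$, where $v_k$ has level $k$. Put $x^*=v_0$.
\item For each $j\in\{1,\dots,D\}$ such that block $j$ is wide, add $s-1$ vertices at level $3j-2$. Join each of them to $v_{3j-1}$ and $v_{3j-3}$. The vertices present so far form the \textit{core}. Their degrees are at most $s+1\leq M$.
\item To each core vertex, attach new vertices whose level is larger by one, until its degree is $M$. Call these vertices \textit{children}.
\item To each child, attach $M-1$ new vertices whose level is larger by one, and join these $M-1$ vertices to one another.
\end{enumerate}
Core vertices and children have degree $M$, and all other vertices have degree $M-1$. In particular, every neighbor of a core vertex has degree $M$. If block $j$ is wide, then $v_{3j-1}$ has $s$ ascents. Every other vertex except $x^*$ has exactly one ascent. So the target belongs to $\cU(M,R,s)$.

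The largest level is $3D+2$, so $\pmin=\pi(x^*)R^{-(3D+2)}$. By~\eqref{eq:mode},
\begin{equation}\label{eq:depth}
3D\log R\leq\log(1/\pmin)\leq(3D+2)\log R+\log2\leq6D\log R.
\end{equation}

The \textit{gate} of block $j$ is the directed edge $(v_{3j-1},v_{3j-2})$ if the block is narrow, and $(v_{3j},v_{3j-1})$ if it is wide. Removing a gate separates $v_{3D}$ from $x^*$, and distinct gates start at distinct vertices.

\begin{lemma}\label{lem:gates}
Suppose that $\bP$ moves only along edges of this graph, and that $\bP(x,y)\leq\delta$ for every gate $(x,y)$. Then
\[
\tmix(1/4)\geq\frac D{2\delta}\geq\frac1{12\,\delta}\cdot\frac{\log(1/\pmin)}{\log R}.
\]
\end{lemma}

\begin{proof}
Start the lazy chain at $v_{3D}$. The expected number of steps along gates up to time $t$ is at most $t\delta/2$. Reaching $x^*$ takes at least $D$ such steps. By Markov's inequality, $\lazy^t(v_{3D},x^*)\leq t\delta/(2D)$, which is less than $1/4$ for $t<D/(2\delta)$. Since $\pi(x^*)\geq1/2$, the total variation distance at such a time exceeds $1/4$. The second inequality follows from~\eqref{eq:depth}.
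\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In all three cases, a move from $x$ to $y$ requires $y$ to be among the $N$ trials. Hence every gate satisfies
\begin{equation}\label{eq:trivial}
\bP(x,y)\leq\min\{1,N/M\}.
\end{equation}
For (c), declare all blocks narrow and apply Lemma~\ref{lem:gates} with $1/\delta=\max\{1,M/N\}\geq T/2$.

For (a) and (b), we use a binomial estimate. If $B\sim\mathsf{Binomial}(N-1,q)$ with $q>0$, and $z>0$, then
\begin{equation}\label{eq:binomial}
\bbE\min\{1,z/B\}\leq\bbE\left[\frac{1+z}{1+B}\right]=(1+z)\,\frac{1-(1-q)^N}{Nq}\leq\frac{1+z}{Nq},
\end{equation}
where $z/0=\infty$. The first inequality holds pointwise, as one checks separately for $B\leq z$ and $B>z$.

Let $F$ define the pointwise weight. For block $j$, put $k=3j-1$ and
\[
u_j=\frac{F(R^{-k},R^{-k+1},M,M)}{F(R^{-k},R^{-k-1},M,M)}.
\]
At $v_k$, this is the ratio of the weight of a neighbor on level $k-1$ to that of a neighbor on level $k+1$. It does not depend on which blocks are wide. Declare block $j$ wide if $u_j>u^*:=\sqrt{MR/s}$, and narrow otherwise.

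\medskip
\noindent\textit{Narrow blocks.} The gate is $(x,y)=(v_k,v_{k-1})$, and the other $M-1$ neighbors of $x$ lie on level $k+1$. Let $B$ count the entries of $Y$ among these neighbors. Then $\sigma_x(y;Y)\leq\min\{1,u_j/B\}$. Keep only the first term of the minimum in~\eqref{eq:kernel}, and apply~\eqref{eq:binomial} with $q=(M-1)/M$. This gives
\[
\bP(x,y)\leq\frac{1+u_j}{M-1}\leq\frac{2u^*}{2M/3}=3\sqrt{\frac R{Ms}},
\]
where we used $u^*\geq1$ and $M\geq3$.

\medskip
\noindent\textit{Wide blocks.} The gate is $(x,y)=(v_{k+1},v_k)$, and $y$ has $s$ neighbors on level $k-1$. Let $B$ count the entries of $Z$ among these neighbors. Then $\sigma_y(x;Z)\leq1/(u_jB)$. We also have $\sigma_x(y;Y)\leq1$ and $\pi(y)/\pi(x)=R$. By~\eqref{eq:kernel}, and by~\eqref{eq:binomial} with $q=s/M$,
\begin{equation}\label{eq:wide}
\bP(x,y)\leq\frac NM\,\bbE\min\left\{1,\frac{R/u_j}{B}\right\}\leq\frac{1+R/u_j}{s}.
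\end{equation}
Since $R/u_j<R/u^*=\sqrt{Rs/M}$ and $\sqrt{Rs/M}\geq1$, this is at most $2\sqrt{R/(Ms)}$.

\medskip
Together with~\eqref{eq:trivial}, these bounds show that Lemma~\ref{lem:gates} applies with
\[
\frac1\delta=\max\left\{1,\ \frac MN,\ \frac13\sqrt{\frac{Ms}R}\right\}\geq\frac19\left(1+\frac MN+\sqrt{\frac{Ms}R}\right).
\]
This proves (a).

For (b), the balancing identity gives $u_j=h(R)/h(1/R)=R>u^*$. All blocks are therefore wide, and~\eqref{eq:wide} gives $\bP(x,y)\leq2/s$ at every gate. Lemma~\ref{lem:gates} applies with $1/\delta=\max\{M/N,s/2\}\geq(M/N+s)/3$.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Every target in the class has $\pmin\leq1/R$. The assumption $R\geq M^{1+\eta}$ gives $\log R\leq(1+1/\eta)\log(R/M)$. Therefore
\[
L(1/4)\leq\left(1+\frac1\eta+\log4\right)\frac{\log(1/\pmin)}{\log R}.
\]
The upper bounds now follow from Theorems~\ref{thm:main} and~\ref{thm:list}, since $w_\beta$, computed from $\tilde\pi$, is pointwise. The lower bounds follow from Theorem~\ref{thm:lower}. When $s=M$, we apply that theorem with $M-1$ in place of $s$ and use $\cU(M,R,M-1)\subseteq\cU(M,R,M)$.\qed

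\end{document}
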